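\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\renewcommand{\thesubsection}{\thesection.\alph{subsection}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}
\title{Classification of the Stable Quenched States\\
with Finitely Many Overlap Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Where its limiting free energy is differentiable, a Gaussian spin glass has
quenched states which are stable under deformation by one Gaussian field, whose
covariance is the overlap. We classify the states with this property, under the
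assumption that the overlap takes finitely many values. They are exactly the
limits of mixtures of explicit Poisson cascades, in which the chain of levels of
Ruelle's construction is replaced by a finite partially ordered set. Stability
under other fields is not assumed. Such a state is ultrametric unless its
overlap values obey one of two algebraic relations, and each relation admits a
stable state which is not ultrametric. The results require no perturbation of
the Hamiltonian, and apply also to the finitely valued limit states of short
range models. States with infinitely many overlap values are not classified.
\end{abstract}

\section{Introduction}

Aizenman and Contucci \cite{AC} observed that the infinite volume quenched state
of a spin glass should be unaffected by a Gaussian deformation of the Gibbs
measure. Our subject is the converse problem, of finding all the states with
this invariance. We solve it for states in which the overlap takes finitely many
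values.

Let $H_N$ be a centered Gaussian Hamiltonian on $\{-1,1\}^N$ with
\begin{equation}\label{cov}
Av\big(H_N(\sigma)H_N(\sigma')\big)=N\,c_N(\sigma,\sigma'),\qquad
c_N(\sigma,\sigma)=1 .
\end{equation}
By the \emph{overlap} we always mean $c_N$. It is the squared spin overlap in the
Sherrington--Kirkpatrick model, and the link overlap in the Edwards--Anderson
model. If $K$ is an independent Gaussian field with covariance $c_N$, adding
$\lambda K$ to the action only changes $\beta^2$ into $\beta^2+\lambda^2/N$. This
is the source of the stability, which holds wherever the limiting free energy is
differentiable \cite{ArC}.

It was asked in \cite{AC} whether stability singles out the cascades of Ruelle
\cite{R}; see also \cite{C}. For uncorrelated states it does \cite{RA}. Arguin
and Aizenman \cite{AA} treated finitely many overlap values, and obtained
superpositions of Ruelle cascades by assuming stability under the fields
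associated with infinitely many powers of the overlap. Panchenko's ultrametricity
theorem \cite{P} likewise uses the Ghirlanda--Guerra identities for all powers,
and the recent result \cite{AL} on unperturbed models concerns mixed even
$p$-spin Hamiltonians. For a general model \eqref{cov} only the single field $K$
is available. Arguin and Chatterjee \cite{ArC} showed by examples that this
field does not force ultrametricity, and posed the problem of characterizing the
stable states.

Our results, all for states with finitely many overlap values, are the following.
\begin{itemize}
\item[1)] We associate stable Poisson cascades with an arbitrary finite partially
ordered set. Every stable state is a limit of mixtures of these
(Theorem~\ref{main}).
\item[2)] A stable state is ultrametric unless its overlap values satisfy one of
two explicit relations. The criterion is sharp (Theorem~\ref{ultra}).
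\item[3)] Both statements apply to the finitely valued limit states of any model
\eqref{cov}, at a temperature where the limiting free energy is differentiable
(Corollary~\ref{glass}).
\end{itemize}

Sections 3 and 4 prepare the ground by splitting the pure states into orthogonal
modes. Sections 5 and 6 determine the law of the weights, and Section 7 deals
with ultrametricity.

\section{Cascades over a partially ordered set}

\subsection{Notation for quenched states}

Following \cite{ArC}, a \emph{state} is the law of a random probability measure
$G$ on the unit ball of a separable Hilbert space. Measures which differ by an
isometry are identified. The replicas $\sigma^1,\sigma^2,\dots$ are independent
samples from $G$, their average is denoted by $\av{-}$, and $E$ is the
expectation over all other randomness. The overlaps are
$q_{l,m}=\sigma^l\cdot\sigma^m$. States converge if the arrays $(q_{l,m})_{l<m}$
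converge in law.

Let $K$ be an independent centered Gaussian field with covariance $x\cdot y$. The
state is \emph{stable} if for every $\lambda>0$ the probability measure
proportional to
\begin{equation}\label{deform}
\exp\big(\lambda K(\sigma)-\tfrac12\lambda^2|\sigma|^2\big)\,G(d\sigma)
\end{equation}
has the same law as $G$. We use three results of \cite{ArC}.
\begin{itemize}
\item The law of the overlap array determines the state (Proposition 1.3).
\item The map \eqref{deform} is continuous on states, so that limits of mixtures
of stable states are stable (Theorem 1.4).
\item If the free energy of a model \eqref{cov} converges and its limit is
differentiable at $\beta>0$, then all limit points of its quenched states at
$\beta$ are stable (Corollary 1.11).
\end{itemize}

The state is \emph{finitely valued} if almost surely the law of $q_{1,2}$ given
$G$ has a finite support $Q(G)$. This set may be random. The measure $G$ is
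\emph{ultrametric} if $q_{1,2}\ge\min(q_{1,3},q_{2,3})$ for almost all triples of
replicas.

\subsection{The cascades}

In a partially ordered set write $D_i=\{j:j\preceq i\}$ and
$D_i^-=D_i\setminus\{i\}$. A \emph{lower set} is a set $A$ with $D_i\subset A$ for
all $i\in A$.

\begin{df}\label{casc}
The data of a \emph{cascade} are a finite partially ordered set $I$, numbers
$\rho\ge0$ and $s_i,\nu_i>0$ for $i\in I$, and a finite nonempty set of
\emph{profiles} $a:I\to\{0\}\cup(1,\infty)$ with weights $\mu_a>0$. We require:
\begin{itemize}
\item[(C1)] if $j\prec i$ and $a_i>0$, then $a_j>a_i$;
\item[(C2)] $\sum_i a_i(a_i-1)s_i$ is the same for all profiles;
\item[(C3)] $\rho+\sum_i a_i^2s_i\le1$ for all profiles.
\end{itemize}
For each $i\in I$ and each multi-index in $\N^{D_i^-}$ take an independent Poisson
process on $\R$ with intensity $\nu_ie^{-x}dx$, and number its points in
decreasing order. This gives variables $x^i_\alpha$ for $\alpha\in\N^{D_i}$. Take
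mutually orthogonal vectors $r$ and $u^i_\alpha$ with $|r|^2=\rho$ and
$|u^i_\alpha|^2=s_i$. For every profile $a$, with support $A$, and every
$\alpha\in\N^A$, place an atom
\begin{equation}\label{atom}
\text{at}\quad r+\sum_{i\in A}a_i\,u^i_{\alpha|D_i}
\qquad\text{with weight}\quad
\mu_a\exp\Big(\sum_{i\in A}a_i\,x^i_{\alpha|D_i}\Big).
\end{equation}
The cascade is the law of the normalized measure.
\end{df}

The total weight is finite by Lemma~\ref{sum} of the appendix. A chain with one
profile gives the Ruelle cascade with parameters $1/a_i$. Two incomparable
elements give a product, as in \cite{ArC} and in the reducible non-hierarchical
random energy models of \cite{BK}. Disjoint chains, each with its own profile,
give superpositions of the kind mentioned in \cite{AA}. In general an element may
have several immediate predecessors, and several profiles may share it with
different coefficients.

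\begin{prop}\label{stable}
Every cascade is stable.
\end{prop}

\begin{proof}
Put $\tilde x^i_\alpha=x^i_\alpha+\lambda K(u^i_\alpha)-\lambda^2s_i/2$. The
deformation \eqref{deform} replaces $x$ by $\tilde x$ in \eqref{atom}, and
multiplies the weight by
\[
\exp\Big(\lambda K(r)-\tfrac12\lambda^2\big[\rho+\textstyle\sum_i a_i(a_i-1)s_i\big]\Big).
\]
By (C2) this factor cancels in the normalization. The displacements are
independent and $Ee^{\tilde x-x}=1$, so the displaced processes are independent
Poisson processes with the original intensities. Renumber their points in
decreasing order, taking the elements of $I$ in an order compatible with $\prec$.
Each step permutes the identically distributed processes attached to later
elements, and is independent of them. The renumbered family therefore has the
original law. The renumbering preserves all overlaps.
\end{proof}

\subsection{The classification}

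\begin{thm}\label{main}
A finitely valued state is stable if and only if it is a limit of mixtures of
cascades. If the overlaps of a stable state lie in a fixed finite set $Q$, the
cascades can be chosen with overlaps in $Q$.
\end{thm}

Call a finite set $Q$ \emph{resonant} if it contains numbers satisfying one of
\begin{align}
&q_0<q_1\le q_2<q_3, && q_0+q_3=q_1+q_2, \label{resA}\\
&q_0<q_1<q_2<q_3<\max Q, && (q_2-q_0)^2=(q_1-q_0)(q_3-q_0). \label{resB}
\end{align}

\begin{thm}\label{ultra}
In a finitely valued stable state, almost surely $G$ is ultrametric or $Q(G)$ is
resonant. Conversely, for every resonant $Q\subset[0,1]$ there is a cascade with
overlaps in $Q$ which is almost surely not ultrametric.
\end{thm}

For instance, with three overlap values ultrametricity can fail only if the
middle one is exactly the mean of the other two. Combining the theorems with the
third result quoted from \cite{ArC} gives the following.

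\begin{cor}\label{glass}
Let the free energy of a model \eqref{cov} converge, with a limit which is
differentiable at $\beta>0$. Any limit point of its quenched states at $\beta$
whose overlap distribution has a finite support $Q$ is a limit of mixtures of
cascades. It is ultrametric if $Q$ is not resonant.
\end{cor}

Half of Theorem~\ref{main} follows from Proposition~\ref{stable}. In Sections 3
to 6, where the other half is proved, $G$ is stable and finitely valued.

\section{Stability and the response to a fixed tilt}

Let $X$ be the support of $G$, let $\cH$ be its closed linear span, and let
$\bar X$ be its weak closure. By continuity in each argument, all inner products
in $\bar X$, squared norms included, belong to $Q(G)$. Hence $\bar X$ is uniformly
discrete in norm, it is countable, and every point of $X$ is an atom of $G$.
Moreover,
\begin{equation}\label{minnorm}
\begin{array}{c}
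\text{a nonempty weakly closed subset of $\bar X$ has}\\
\text{finitely many elements of minimal norm.}
\end{array}
\end{equation}
Indeed, infinitely many would have a weak limit point of the same norm. It would
be a strong limit point, contrary to discreteness.

Let $\V$ be the countable set of integer combinations of elements of $\bar X$. The
weights of the atoms are almost surely distinct, since this is so after the
deformation \eqref{deform}. Listing the atoms by decreasing weight fixes a
representative of the isometry class of $G$, and $\V$ can then be enumerated
measurably. All functions below are Borel and invariant under isometries. We
write $G^y$ for the probability measure proportional to
$e^{y\cdot\sigma}G(d\sigma)$.

The next statement is a version of the past velocity of \cite{A}, from which the
proof of \eqref{speed} is taken. Invariance under tilts also underlies \cite{P}.

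\begin{prop}
One can define, jointly with $G$, a random linear functional $u$ on the linear
span of $\bar X$ such that for all $\theta\in\R$ and $F\ge0$
\begin{equation}\label{qi}
E\sum_{v\in\V}F(G^{\theta v},u,v)=E\sum_{v\in\V}e^{\theta u(v)}F(G,u,v),
\end{equation}
and almost surely
\begin{equation}\label{speed}
|\sigma|^2-u(\sigma)\quad\text{has the same value for all }\sigma\in X .
\end{equation}
\end{prop}

\begin{proof}
Let $B=\sqrt t\,K$, let $G_t$ be the deformation \eqref{deform} with
$\lambda=\sqrt t$, and put $u_t=B/t$. The deformation does not change $\V$.
Shifting $B(x)$ by $\theta v\cdot x$, the Cameron--Martin formula gives
\begin{equation}\label{cm}
E\sum_vF\big(G_t^{\theta v},u_t+\theta v/t,v\big)
=E\sum_ve^{\theta u_t(v)-\theta^2|v|^2/2t}\,F(G_t,u_t,v).
\end{equation}
Let $M_\theta$ be the measure $E\sum_v\delta_{(G^{\theta v},v)}$. It is
$\sigma$-finite, since the map $(G,v)\mapsto(G^{\theta v},v)$ is invertible. As
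$G_t$ has the law of $G$, \eqref{cm} shows that $M_\theta\ll M_0$ and
\begin{equation}\label{mgf}
E\big[e^{\theta u_t(v)}\,\big|\,G_t\big]
=e^{\theta^2|v|^2/2t}\,\frac{dM_\theta}{dM_0}(G_t,v).
\end{equation}
So each coordinate of $(u_t(v))_{v\in\V}$ is tight as $t\to\infty$. Let $(G,u)$ be
a limit in law of $(G_t,u_t)$ along a subsequence. Since the first marginal is
fixed, convergence holds for bounded functions which are measurable in $G$ and
continuous in $u$. In particular $u$ respects all linear relations in $\V$.

Take $F$ bounded, Lipschitz in finitely many coordinates of $u$, and supported on
a set of pairs $(G,v)$ which has finite measure for $M_0,M_\theta,M_{2\theta}$ and
on which $|v|$ is bounded. The left side of \eqref{cm} converges by dominated
convergence. The right side converges too, since \eqref{mgf} at $2\theta$ gives
uniform integrability. This proves \eqref{qi} for such $F$, and these determine
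the two measures.

For \eqref{speed} let
$\varphi(\lambda)=E\log\big\langle e^{\lambda B(\sigma)-\lambda^2t|\sigma|^2/2}\big\rangle$.
Gaussian integration by parts and stability give
$\varphi'(\lambda)=-\lambda tE\av{q_{1,2}}$. On the other hand,
\[
\varphi''(1)=E\,\mathrm{Var}_{G_t}\big(B(\sigma)-t|\sigma|^2\big)-tE\av{|\sigma|^2}.
\]
Hence $E\,\mathrm{Var}_{G_t}(u_t(\sigma)-|\sigma|^2)\le2/t$, and we let
$t\to\infty$.
\end{proof}

A quantity is \emph{static} if it is determined by $X$, $u$ and its displayed
arguments, without use of the weights. A \emph{rule} is a static assignment of a
finite set $S\subset\V$ to each $n$-tuple of atoms. Only countably many rules will
occur. A vector is \emph{bound} to a tuple if it lies in the linear span of the
set which one of these rules assigns to the tuple.

\begin{lem}\label{inward}
Almost surely, whenever $v$ is bound to $(\sigma^1,\dots,\sigma^n)\in X^n$,
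\begin{equation}\label{inw}
\frac1n\Big(\sum_{l=1}^nv\cdot\sigma^l-u(v)\Big)\le\max_{x\in X}v\cdot x .
\end{equation}
Equality can hold only if $v\cdot x$ is constant on $X$.
\end{lem}

\begin{proof}
Fix a rule. Let $\chi(\sigma^1,\dots,\sigma^n,v)$ be bounded and static, and let it
vanish unless $v\in S$ and $|S|,|v|,|u(v)|$ are below some constant. Take
$F=\av\chi$ in \eqref{qi} and differentiate at $\theta=0$:
\begin{equation}\label{gg}
E\Big\langle\sum_v\chi\,\Big[\sum_{l\le n}v\cdot\sigma^l-u(v)
-n\,v\cdot\sigma^{n+1}\Big]\Big\rangle=0 .
\end{equation}
List $S$ in a uniformly random order $v_1,\dots,v_k$. Condition on $k$, on the
numbers $|v_p|$, $u(v_p)$ and $v_p\cdot\sigma^l$ for $l\le n$, and on the finite set
\[
\Sigma=\{(v_1\cdot x,\dots,v_k\cdot x):x\in X\}\subset\R^k .
\]
A function of these data, averaged over the orders, is static. So \eqref{gg} says
that the conditional mean of $v_p\cdot\sigma^{n+1}$ is the left side of \eqref{inw}
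at $v=v_p$. By linearity the same holds for all combinations of the $v_p$. The
conditional law of $(v_p\cdot\sigma^{n+1})_p$ gives positive mass to every point of
$\Sigma$, because all points of $X$ are atoms. This proves both assertions for
almost every sampled tuple, and each tuple of atoms is sampled with positive
probability.
\end{proof}

\section{Decomposition of the atoms into modes}

The first step is geometric. The use of weak closures and alternating projections
for a finitely valued inner product follows Chevalier and Hrushovski \cite{CH}.

\begin{lem}\label{split}
There is a static orthogonal decomposition $\cH=\bigoplus_i\cH_i$ such that each
$x\in\bar X$ has finitely many nonzero components $x_i$, all of them in $\V$. For an
atom $\sigma$, every finite linear combination of vectors $x_i$ with $x\in X$ and
$\sigma_i\ne0$ is bound to $\sigma$.
\end{lem}

\begin{proof}
Fix $\sigma$ and put $F_0=\{\sigma\}$. Given a finite $F_p\subset\bar X$, let $P_p$
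be the projection onto its span. The fibers of $P_p$ in $\bar X$ are weakly closed
and finite in number. Form $F_{p+1}$ by adding to $F_p$ the elements of minimal
norm of all these fibers. It is finite by \eqref{minnorm}. Let $P_\sigma$ be the
projection onto the closed span of $\bigcup_pF_p$.

For $x\in\bar X$ let $y_p$ be an element of minimal norm in its $p$-th fiber. The
norms $|y_p|$ are nondecreasing, hence eventually constant. If $|y_{p+1}|=|y_p|$,
then $y_{p+1}$ is also minimal in the $p$-th fiber. So it lies in $F_{p+1}$, and
$y_{p+1}=P_{p+1}y_{p+1}=P_{p+1}x$. It follows that $P_px$ is eventually constant,
and that $P_\sigma x\in\bigcup_pF_p$.

Let $\mathcal L$ be the set of self-adjoint operators $0\le T\le1$ with
$T\bar X\subset\bar X$. It contains every $P_\sigma$. For $T\in\mathcal L$ and
$x\in\bar X$ the moments $x\cdot T^px$ take finitely many values. Thus the spectral
measure of $x$ is carried by $\{0,1\}$, and $T$ is a projection. If
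$P,P'\in\mathcal L$, then $PP'P\in\mathcal L$ is a projection, which forces
$PP'=P'P$.

The set $\mathcal L$ is compact in the weak operator topology, and weak convergence
of projections to a projection is strong. So $\mathcal Lx$ is compact and discrete
in norm, and therefore finite.

Let the $\cH_i$ be the joint eigenspaces of the $P_\sigma$, $\sigma\in X$. Given
$x\in\bar X$, choose $P^1,\dots,P^k$ among the $P_\sigma$ such that each $P_\sigma x$
equals some $P^px$. Apply to $x$ the $2^k$ products whose $p$-th factor is $P^p$ or
$1-P^p$. The resulting vectors add up to $x$ and lie in $\V$. By commutativity they
are joint eigenvectors, so the nonzero ones are the components of $x$.

Finally, $P_\sigma\sigma=\sigma$, so if $\sigma_i\ne0$ then $P_\sigma$ is the
identity on $\cH_i$. In that case $x_i=(P_\sigma x)_i$ is a component of an element
of some $F_p$. The required rules assign to $\sigma$ the components of the elements
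of $F_p$, for $p=0,1,\dots$.
\end{proof}

\begin{prop}\label{modes}
Almost surely there are static mutually orthogonal vectors $r$ and $u_i$, with
$u(r)=0$ and $u(u_i)=|u_i|^2=:s_i>0$, such that each atom is a finite sum
\[
\sigma=r+\sum_ia_i(\sigma)u_i,\qquad a_i(\sigma)\in\{0\}\cup(1,\infty).
\]
Call the indices $i$ \emph{modes}, and say that $\sigma$ \emph{contains} the modes
in $A_\sigma=\{i:a_i(\sigma)>0\}$. Then:
\begin{itemize}
\item[(i)] Each mode is contained in some atom, but not in all. If $u_i$ is bound to
a tuple, some member of the tuple contains $i$.
\item[(ii)] Write $j\preceq i$ if every atom containing $i$ contains $j$. This is a
partial order, and $a_j(\sigma)>a_i(\sigma)$ whenever $j\prec i\in A_\sigma$.
\item[(iii)] $\sum_ia_i(\sigma)(a_i(\sigma)-1)s_i$ is the same for all atoms.
\end{itemize}
\end{prop}

\begin{proof}
Let $\cH_i^0$ be the linear span of $\{x_i:x\in X\}$. Suppose that $v\in\cH_i^0$
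satisfies $u(v)\le0$ and $\max_Xv\cdot x>0$. A maximizing atom $\sigma$ has
$\sigma_i\neq0$, so $v$ is bound to it. By Lemma~\ref{inward}, $u(v)=0$ and
$v\cdot x$ is constant on $X$.

If $u$ vanishes on $\cH^0_i$, we apply this to $\pm v$ and find that $x_i$ does not
depend on $x\in X$. The sum of these constant components is $r$.

For the remaining $i$, we see that $u(v)<0$ implies $v\cdot x\le0$ for all
$x\in X$. Thus on $\cH_i^0$ the functional $v\mapsto v\cdot x_i$ is a nonnegative
multiple $a_i(x)$ of $u$. The $x_i$ are therefore proportional, $\cH_i$ is a line,
and $x_i=a_i(x)u_i$, where $u_i$ represents $u$ on that line. If $u_i$ is bound to a
tuple, Lemma~\ref{inward} for $v=-u_i/s_i$ reads
\[
\frac1n\Big(\sum_{l\le n}a_i(\sigma^l)-1\Big)\ge\min_Xa_i .
\]
If the minimum were positive, $u_i$ would be bound to a minimizer, and this would
be absurd for $n=1$. So the minimum is $0$, the function $a_i$ is not constant, and
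the inequality is strict: $\sum_la_i(\sigma^l)>1$. This gives the range of $a_i$,
and (i).

For (ii) let $j\preceq i$ and $j\ne i$, and put $v=u_i/s_i-u_j/s_j$. Then $u(v)=0$
and $v\cdot x=a_i(x)-a_j(x)$. Suppose that $v\cdot x\ge0$ at some atom containing
$i$. At atoms which do not contain $i$ we have $v\cdot x\le0$. So the maximum is
attained at an atom which contains both $i$ and $j$, and $v$ is bound to it. By
Lemma~\ref{inward}, $v\cdot x$ is constant on $X$, and the constant must be $0$.
This is impossible for $0\ne v\in\cH$. The strict inequality follows, and with it
the antisymmetry of $\preceq$. Statement (iii) is \eqref{speed}.
\end{proof}

Each $A_\sigma$ is a lower set. For a lower set $A\subset A_\sigma$ put
$\sigma_A=r+\sum_{i\in A}a_i(\sigma)u_i$. For $R\in\N$ let $X_R$ be the static set
of the atoms whose coefficients satisfy
\begin{equation}\label{trunc}
|A_\sigma|\le R,\qquad 1+\tfrac1R\le a_i\le R,\qquad
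a_j-a_i\ge\tfrac1R\qquad(i\in A_\sigma,\ j\prec i).
\end{equation}
These sets increase to $X$.

\begin{lem}\label{branch}
Let $\sigma\in X_R$ and let $A\subset A_\sigma$ be a lower set. Then
$\sigma_A\in\bar X$. Moreover, there are atoms $\tau_1,\tau_2,\dots\in X_R$, not
necessarily distinct, which have the same coefficients as $\sigma$ on $A$ and for
which the sets $A_{\tau_p}\setminus A$ are pairwise disjoint.
\end{lem}

\begin{proof}
Let $Y$ be the weak closure of the set of atoms in $X_R$ which agree with $\sigma$
on $A$, and let $y\in Y$ have minimal norm. Suppose that $y$ has a nonzero
component along a mode $h\notin A$. For each $i\in A$ we have $h\not\preceq i$, so
some atom contains $i$ but not $h$. Form a tuple of these atoms. If $A$ is empty,
use any one atom which does not contain $h$.

Consider the following rule. Given a tuple, take every subset of its modes, every
restriction to that subset of the coefficients of an atom in $X_R$, and the
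corresponding weakly closed set $Y$. Collect the components of the elements of
minimal norm of these sets. Each $a_i$ takes finitely many values, so the result is
finite by \eqref{minnorm}. This rule binds $u_h$ to our tuple, contrary to
Proposition~\ref{modes}(i).

Hence $y=\sigma_A$. Along a sequence of atoms converging weakly to $y$, each
coefficient outside $A$ tends to $0$, and so is eventually $0$. A subsequence has
the required disjointness.
\end{proof}

\section{Stability under rescaling of the modes}

Let $G^{i,\xi}$ be proportional to $\xi^{a_i(\sigma)}G(\sigma)$. For all $\xi>0$ and
$F\ge0$,
\begin{equation}\label{scale}
E\sum_iF(G^{i,\xi},u,i)=\xi\,E\sum_iF(G,u,i).
\end{equation}
To see this, let $v_i\in\V$ be the shortest nonzero component of an atom along
$u_i$. Then $u(v_i)>0$, and $G^{\theta v_i}=G^{i,\xi}$ with $\log\xi=\theta u(v_i)$.
Insert in \eqref{qi} the static factor $u(v_i)\psi(\theta u(v_i))$, with
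$\psi\ge0$ arbitrary, and integrate over $\theta$. This shows that the identity of
measures \eqref{scale} holds for almost every $\log\xi$. The values of $\log\xi$ for
which it holds form an additive group, so it holds for all.

Fix $R$, condition on the static event $X_R\ne\emptyset$, and replace $G$ by
$G(\,\cdot\mid X_R)$. We keep the modes which occur in $X_R$, with their order.
Identity \eqref{scale} is preserved, since the restriction commutes with
$G\mapsto G^{i,\xi}$. As $R\to\infty$, the law of the overlaps of $n$ replicas
converges to the original one. \emph{It therefore suffices to approximate the
restricted measure, which we call $G$ in this section and the next.}

Suppose that the modes carry marks. The \emph{pattern} of $n$ replicas consists of
$|r|$ and of the modes they contain, listed in random order, together with their
order relations, variances $s_i$, coefficients and marks. Since $G$ is atomic, the
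pattern of an infinite sample determines the whole marked measure.

\begin{prop}\label{thin}
Give the modes independent marks $\zeta_i$ with law $\pi$. Let $\xi(\zeta)\ge0$ be
bounded, with $\int\xi\,d\pi=1$. Then the patterns sampled from the measure
proportional to
\[
G(\sigma)\prod_{i\in A_\sigma}\xi(\zeta_i)^{a_i(\sigma)}
\]
have the same law as those sampled from $G$ with independent marks of law $\xi\pi$.
\end{prop}

\begin{proof}
Give each mode a second mark $\hat\zeta_i$ with law $\xi\pi$, and a uniform
switching time in $[0,1]$, all independently. Before that time the mode is
\emph{off}: it has mark $\hat\zeta_i$ and multiplier $1$. Afterwards it is
\emph{on}, with mark $\zeta_i$ and multiplier $\xi(\zeta_i)$. Let $\Phi_t$ be the
Gibbs average at time $t$ of a function $|f|\le1$ of the pattern of $n$ replicas.
We have to show that $E\Phi_1=E\Phi_0$.

By Lemma~\ref{branch} with $A=\emptyset$, almost surely some atom has all its
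multipliers positive, and one can be found which avoids any given mode. By
\eqref{trunc}, $\Phi_t$ is thus a ratio of two series of step functions with
summable total variations, whose denominator stays away from $0$. So
$\Phi_1-\Phi_0$ is the sum of its jumps. Subject to absolute convergence,
\begin{equation}\label{russo}
E\Phi_1-E\Phi_0=\int_0^1E\sum_i
\Big[(\Phi^{i,\rm on}_t-\Phi_t^{i,\rm del})-(\Phi^{i,\rm off}_t-\Phi_t^{i,\rm del})\Big]dt .
\end{equation}
Here the superscripts prescribe the status of $i$, and ``del'' means that all atoms
containing $i$ are removed.

The two differences are bounded by $2nm_i^{\rm on}$ and $2nm_i^{\rm off}$, where
$m_i$ is the Gibbs mass of the atoms containing $i$. By \eqref{scale} and
$\int\xi\,d\pi=1$, the sums $E\sum_im_i^{\rm on}$ and $E\sum_im_i^{\rm off}$ are
equal. Their combination with weights $t$ and $1-t$ is the mean number of modes in
a replica, which is at most $R$. This gives the absolute convergence.

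Let $F_\zeta(G,u,i)$ be the mean of $\Phi_t-\Phi_t^{i,\rm del}$ when $i$ has mark
$\zeta$ and multiplier $1$, the other modes being random as at time $t$. The second
difference in \eqref{russo} contributes
\[
\int\xi(\zeta)\,E\sum_iF_\zeta(G,u,i)\,\pi(d\zeta).
\]
The first vanishes when $\xi(\zeta_i)=0$, and contributes
\[
\int_{\xi>0}E\sum_iF_\zeta(G^{i,\xi(\zeta)},u,i)\,\pi(d\zeta).
\]
The two are equal by \eqref{scale}.
\end{proof}

\section{Reconstruction of the cascade}

We now choose multipliers which vanish with high probability, and otherwise have
the power law of a cascade. As in the classical limit theorem for thinned point
processes \cite{K}, the surviving modes are then nearly Poisson. The difficulty is
to find the scale at which each mode matters, and to show that this scale is
determined in advance.

For $L\ge3$ let the $\theta_i$ be independent, with density $e^{-\theta}/L$ on
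$[0,L]$, and equal to $-\infty$ with the remaining probability. Thus
$Ee^{\theta_i}=1$. Put
\[
W(\tau;\theta)=G(\tau)\exp\sum_{i\in A_\tau}a_i(\tau)\theta_i,\qquad
Z(\theta)=\sum_\tau W(\tau;\theta),
\]
and let $Z_i(\theta)$ be the same sum over the atoms which contain $i$. By
Proposition~\ref{thin}, the \emph{rescaled measure} $W/Z$ defines the same state as
$G$. Let $\sigma$ be a sample from it. The same proposition shows that the
$\theta_i$ with $i\in A_\sigma$ are uniform on $[0,L]$.

Below, \emph{tight} means tight as $L\to\infty$, under the joint law of all the
variables, and simultaneously for the at most $2^R$ subsets of $A_\sigma$.

\subsection{Comparison of two independent rescalings}

Let $\theta'$ be an independent copy of $\theta$. Write $\theta^A$ for the family
which equals $\theta$ on $A$ and $\theta'$ elsewhere.

\begin{lem}\label{two}
For lower sets $A\subset A_\sigma$ and for $i\in A_\sigma$, the variables
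\[
\log\frac{Z(\theta^A)}{Z(\theta)}\qquad\text{and}\qquad
\log\frac{Z_i(\theta^{D_i})}{Z(\theta)}
\]
are tight.
\end{lem}

\begin{proof}
Use Proposition~\ref{thin} with marks $(\theta_i,\theta_i')$ and multipliers
$\xi_i=(e^{\theta_i}+e^{\theta_i'})/2$, and put $\eta_i=e^{\theta_i}/\xi_i$. The two
ratios, and the law of $\sigma$, are functionals of the measure rescaled by $\xi$
and marked by $\eta$. We may therefore compute their law after replacing
$(e^{\theta_i},e^{\theta_i'})$ by independent pairs $(\eta_i,2-\eta_i)$, where
$0\le\eta_i\le2$ and
\[
P(\eta_i=0)=P(\eta_i=2)=\tfrac12P(\theta_i=-\infty)\ge\tfrac13 .
\]
After this replacement all the partition functions are at most $2^{R^2}$. It remains
to bound them below in probability, uniformly in $L$.

Take the sequence $\tau_p$ of Lemma~\ref{branch} for the empty set. Then
$Z(\theta)\ge G(\tau_p)$ for the first $p$ such that $\eta=2$ on $A_{\tau_p}$. Each
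trial succeeds independently with probability at least $3^{-R}$, so $Z(\theta)$ is
bounded below in probability.

Given $G$ and $\eta$, an atom $\tau$ is sampled with probability at most
$2^{R^2}G(\tau)/Z(\theta)$. Hence the rank of $\sigma$ among the atoms of $G$ is
tight. Also, the product $\Pi=\prod_{j\in A_\sigma}\eta_j^{a_j(\sigma)}$ is below
$\delta$ with conditional probability at most $\delta/Z(\theta)$.

Now fix one of the finitely many likely values of $\sigma$, and a lower set
$A\subset A_\sigma$. Take the corresponding sequence $\tau_p$, and the first $p$ such
that $\eta=0$ on $A_{\tau_p}\setminus A$. This index is again dominated by a
geometric variable, and
\[
W(\tau_p;\theta^A)\ge2^{-R^2}\,\Pi\,G(\tau_p).
\]
This term occurs in $Z(\theta^A)$. If $A=D_i$, it also occurs in $Z_i(\theta^{D_i})$.
\end{proof}

\subsection{The scale of a mode}

Let $z$ be the lower median of $Z(\theta)$ given $(G,u)$. For $y\in\R^{D_i}$ let
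$M_i(y)$ be the conditional lower median of $\log Z_i$, evaluated at $y$ on $D_i$
and at $\theta'$ elsewhere. It is finite by Lemma~\ref{branch}. Every atom which
contains $i$ contains all of $D_i$, with coefficients between $1$ and $R$. So raising
one coordinate of $y$ by $h>0$ raises $M_i$ by an amount between $h$ and $Rh$. We can
therefore define numbers $c_i$, recursively along the order, by
\[
M_i(c|D_i)=\log z .
\]
They depend on $(G,u)$ and $L$, but not on $\theta$. Put
\[
x_i=\theta_i-c_i,\qquad \nu_i=e^{-c_i}/L,\qquad
\mu_\tau=z^{-1}G(\tau)\exp\sum_{i}a_i(\tau)c_i ,
\]
so that
\begin{equation}\label{weights}
W(\tau;\theta)=z\,\mu_\tau\exp\sum_{i\in A_\tau}a_i(\tau)x_i .
\end{equation}
Call $i$ \emph{central} if $\sqrt L\le c_i\le L-\sqrt L$. For a central mode,
$\nu_i\le1/L$, and $x_i$ has density $\nu_ie^{-x}$ on $[-\sqrt L,\sqrt L]$. Define
\[
\Lambda(A)=\sum_{j\ \text{central},\ D_j^-=A}\nu_j,\qquad
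\mu(A)=\sum_{\tau:\,A_\tau=A}\mu_\tau .
\]

\begin{lem}\label{tight}
The variables $\log(Z(\theta)/z)$, $x_i$ for $i\in A_\sigma$, $\mu(A_\sigma)$, and
$\Lambda(A)$ for lower sets $A\subset A_\sigma$, are tight. With probability tending
to one, all modes of $\sigma$ are central.
\end{lem}

\begin{proof}
Given $(G,u,\theta,\sigma)$, the family $\theta'$ has its original law. If a variable
lies in an interval with probability greater than $1/2$, so does its median. Hence
Lemma~\ref{two} shows that $\log(Z(\theta)/z)$ and $M_i(\theta|D_i)-\log z$ are
tight. Since
\[
|x_i|\le|M_i(\theta|D_i)-\log z|+R\sum_{j\prec i}|x_j| ,
\]
the $x_i$ are tight by induction. The $\theta_i$ being uniform on $[0,L]$, centrality
follows. By \eqref{weights},
\[
\mu(A_\sigma)\le\frac{Z(\theta)}z\,\exp\Big(R\sum_{i\in A_\sigma}|x_i|\Big),
\]
which is tight.

To bound $\Lambda(A)$, condition on $(G,u,\theta,\sigma)$. Take a finite set of
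central modes $j$ with $D_j^-=A$, whose intensities $\nu_j$ have a sum
$\Lambda\ge2$. Let $N_1$ count those with $\theta_j'\ge c_j$. These events are
independent and have probability at least $\nu_j/2$. Hence $EN_1\ge\Lambda/2\ge1$ and
$EN_1^2\le2(EN_1)^2$.

Let $N\le N_1$ count those for which in addition $Z_j\ge z$, where $Z_j$ is evaluated
at $c$ on $D_j$ and at $\theta'$ elsewhere. This additional event is independent of
$\theta'_j$, and has probability at least $1/2$. So $EN\ge EN_1/2$, and the
Paley--Zygmund inequality gives
\[
P(N\ge\Lambda/8)\ge P(N\ge EN/2)\ge1/32 .
\]
Each mode counted by $N$ has $Z_j(\theta^A)\ge z\exp(-R\sum_{i\in A}|x_i|)$, and
$\sum_jZ_j\le RZ$. Therefore, with conditional probability at least $1/32$,
\[
\frac{Z(\theta^A)}z\ge\frac\Lambda{8R}\exp\Big(-R\sum_{i\in A}|x_i|\Big).
\]
Since $Z(\theta^A)/z$ and the $x_i$ are tight, so is $\Lambda(A)$.
\end{proof}

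\subsection{Coupling with a cascade}

Fix $\delta>0$. Call an atom $\tau$ \emph{good} if its modes are central,
$\mu(A_\tau)\le R'$, and $\Lambda(D_i^-)\le R'$ for all $i\in A_\tau$. This property
does not involve $\theta$. By Lemma~\ref{tight} we can choose $R'$ so that, for large
$L$, the sample $\sigma$ is good with probability at least $1-\delta$. Choose a
finite set $S$ of good atoms, measurably in $(G,u)$, with $P(\sigma\in S)\ge1-2\delta$.

Form the cascade with $I=\bigcup_{\tau\in S}A_\tau$ and $\rho=|r|^2$, with the numbers
$s_i,\nu_i$ above, and with the profiles $a(\tau)$ and weights $\mu_\tau$ for
$\tau\in S$. (If $S$ is empty, use the single atom $r$.) Conditions (C1)--(C3) hold by
Proposition~\ref{modes}, and the cascade satisfies the hypotheses of Lemma~\ref{sum}
with the constants $R,R'$. Its overlaps are of the form $\tau_A\cdot\tau'_A$, and so
belong to $Q(G)$ by Lemma~\ref{branch}. As its data are random, we obtain a mixture
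of cascades.

Let $M\le\sqrt L$. In the rescaled measure, call $i\in I$ \emph{present} if
$|x_j|\le M$ for all $j\preceq i$. In the cascade, call $\alpha\in\N^{D_i}$ a
\emph{present copy} of $i$ if $|x^j_{\alpha|D_j}|\le M$ for all $j\preceq i$. Put
\[
p_i=\nu_i\int_{-M}^Me^{-x}dx\le\nu_ie^M\le e^M/L .
\]

We couple the two systems, taking the elements of $I$ in an order compatible with
$\prec$. Suppose that each earlier element has one present copy if it is present and
none otherwise, and that the corresponding variables are equal. If some $j\prec i$ is
absent, then $i$ is absent in both systems. Otherwise the present copies of the
$j\prec i$ are consistent, and determine one multi-index in $\N^{D_i^-}$. The present
copies of $i$ are then the points in $[-M,M]$ of one Poisson process. In the rescaled
measure there is at most one point $x_i$ in that interval, with the same intensity.
The two can be made to agree except with probability $p_i^2$. By \eqref{count}, the
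coupling fails with probability at most
\[
\sum_{i\in I}p_i^2\prod_{j\prec i}p_j\le\frac{e^{(R+1)M}}L\,C(R,R') .
\]

Call an atom of the rescaled measure \emph{inner} if it lies in $S$ and all its modes
are present. Call an atom of the cascade inner if all its variables lie in $[-M,M]$.
When the coupling succeeds, the inner atoms of the two systems correspond to each
other. They have the same overlaps and, by \eqref{weights}, the same weights up to the
factor $z$.

It remains to choose the constants. By Lemma~\ref{tight} there is $\kappa>0$ with
$P(Z(\theta)\ge2\kappa z)\ge1-\delta$ for all large $L$. Choose $M$, independent of
$L$, such that for large $L$:
\begin{itemize}
\item $\sigma$ is inner with probability at least $1-3\delta$ (Lemma~\ref{tight});
\item with probability at least $1-\delta$, the other atoms of the cascade weigh at
most $\delta\kappa$ in total (Lemma~\ref{sum}).
\end{itemize}
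Finally take $L$ so large that the coupling fails with probability at most $\delta$.
With probability at least $1-7\delta$, the inner atoms of the rescaled measure weigh at
least $Z(\theta)/2\ge\kappa z$. Hence, in both systems, $n$ replicas are all inner
except with probability $O(n\delta)$. The two laws of their overlaps are thus within
$O(n\delta)$ in total variation. Since $\delta$ and $R$ are arbitrary,
Theorem~\ref{main} is proved. \qed

\section{Overlap values which force ultrametricity}

We turn to Theorem~\ref{ultra}. Here $G$ is again the unrestricted measure. By
Lemma~\ref{branch}, all inner products of the vectors $\sigma_A$ belong to $Q(G)$.
There are three cases.

\emph{Some atom $\sigma$ contains two incomparable modes $i,j$.} The function
$q(A)=|\sigma_A|^2$ is strictly increasing on the lower sets $A\subset A_\sigma$, and
\[
q(D_i\cap D_j)+q(D_i\cup D_j)=q(D_i)+q(D_j).
\]
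Neither of $D_i,D_j$ contains the other, so this is a relation \eqref{resA}.

\emph{Every $A_\sigma$ is a chain, and some mode has two different nonzero
coefficients.} Let $i$ be a minimal such mode, with
$a=a_i(\sigma)<a'=a_i(\sigma')$. The two atoms agree on $D_i^-$. With
$q_0=|\sigma_{D_i^-}|^2$, the inner products of $\sigma_{D_i}$ and $\sigma'_{D_i}$ are
\[
q_1=q_0+a^2s_i,\qquad q_2=q_0+aa's_i,\qquad q_3=q_0+a'^2s_i .
\]
They satisfy the equation in \eqref{resB}. The modes of $\sigma$ outside $D_i^-$ have
coefficients at most $a$. Hence Proposition~\ref{modes}(iii) gives
\[
\big(1-\tfrac1{a'}\big)(q_3-q_0)\le\big(1-\tfrac1a\big)\big(|\sigma|^2-q_0\big).
\]
Thus $q_3<|\sigma|^2\le\max Q(G)$, and \eqref{resB} holds.

\emph{Every $A_\sigma$ is a chain, and each mode has only one nonzero coefficient
$a_i$.} Then
\[
\sigma\cdot\tau=|r|^2+\sum_{i\in A_\sigma\cap A_\tau}a_i^2s_i .
\]
For three atoms, $A_{\sigma^1}\cap A_{\sigma^3}$ and $A_{\sigma^2}\cap A_{\sigma^3}$ are
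initial segments of one chain. The shorter is contained in
$A_{\sigma^1}\cap A_{\sigma^2}$, so $G$ is ultrametric.

This proves the first assertion. For the converse we exhibit cascades with
$\rho=q_0$, and with all $\nu_i$ and $\mu_a$ equal to $1$.

Given \eqref{resA}, take two incomparable elements, the single profile $(2,2)$, and
$4s_1=q_1-q_0$, $4s_2=q_2-q_0$. The overlaps are $q_0,\dots,q_3$. The atoms with
multi-indices $(1,1)$, $(2,2)$, $(1,2)$ have $q_{1,2}=q_0$, $q_{1,3}=q_1$ and
$q_{2,3}=q_2$, which violates ultrametricity.

Given \eqref{resB}, put $q_4=\max Q$. Take the chain $1\prec2$ and the profiles $(a,b)$
and $(a',0)$, where
\[
a^2s_1=q_1-q_0,\qquad a'^2s_1=q_3-q_0,\qquad b^2s_2=q_4-q_1 .
\]
Condition (C2) reads
\[
\big(1-\tfrac1{a'}\big)(q_3-q_0)
=\big(1-\tfrac1a\big)(q_1-q_0)+\big(1-\tfrac1b\big)(q_4-q_1).
\]
As $a\to\infty$, its solution satisfies $1/b\to(q_4-q_3)/(q_4-q_1)\in(0,1)$. So
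$1<b<a$ for large $a$, and we have a cascade with overlaps $q_0,\dots,q_4$. Take two
atoms of the first profile and one of the second, all with the same first index. They
have $q_{1,2}=q_1<q_2=q_{1,3}=q_{2,3}$. \qed

\section{Comments}

For finitely valued states, the question of \cite{AC} has the following answer.
Stability under one Gaussian field forces the Poisson structure of Ruelle's
construction. It does not force the levels to be totally ordered, nor all pure states
to be of one type. A failure of ultrametricity leaves a trace in the distribution of a
single overlap, namely one of the relations \eqref{resA} and \eqref{resB}. This may be
compared with the argument of \cite{PR}, where ultrametricity is deduced from stability
and an assumption of overlap equivalence.

Corollary~\ref{glass} is conditional. It does not assert that a given model has
finitely many overlap values, or more than one.

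The finiteness assumption is used most seriously in Lemma~\ref{split}, where it makes
the projections $P_\sigma$ commute. All limits of mixtures of cascades are stable, and
they include Ruelle's cascades with continuously many levels. We expect that they
exhaust the stable states in general, but we have not proved this.

\appendix
\section{Appendix}

This appendix contains the summability estimate for cascades. Its uniformity in the
size of $I$ was needed in Section 6.

\begin{lem}\label{sum}
Suppose that the profiles of a cascade satisfy \eqref{trunc}, and that for every lower
set $A$
\[
\sum_{i:\,D_i^-=A}\nu_i\le R',\qquad\sum_{a:\,\mathrm{supp}\,a=A}\mu_a\le R' .
\]
For each $\delta>0$ there is $M=M(R,R',\delta)$ with the following property. With
probability at least $1-\delta$, the atoms which involve a variable outside $[-M,M]$
have total weight at most $\delta$.
\end{lem}

Every cascade satisfies these hypotheses for some $R,R'$. Almost surely only finitely
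many atoms have all their variables in $[-M,M]$. So the lemma also shows that the total
weight is almost surely finite.

\begin{proof}
A nonempty lower set is obtained from a smaller one $A$ by adding an element $i$ with
$D_i^-\subset A$. Hence, summing over lower sets,
\begin{equation}\label{count}
\sum_{|A|\le R}\ \prod_{i\in A}\nu_i\le C(R,R'):=\sum_{k=0}^R(2^RR')^k .
\end{equation}
For $\alpha\in\N^A$ write $x=(x^i_{\alpha|D_i})_{i\in A}$ and $|x|=\sum_i|x_i|$. The
coordinates of $x$ come from different Poisson processes. Summing over them
successively, from the top of the order down, gives for $g\ge0$
\begin{equation}\label{mecke}
E\sum_{\alpha\in\N^A}g(x)=\prod_{i\in A}\nu_i\int_{\R^A}g(x)\,e^{-\sum_ix_i}\,dx .
\end{equation}

Put $\varepsilon=1/(6R^2)$. For $b>0$ let $\mathcal B$ be the event that
\[
\sum_{i\in A}x_i\le b+\varepsilon|x|
\]
for all lower sets $A$ with $|A|\le R$ and all $\alpha\in\N^A$. By \eqref{count} and
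\eqref{mecke},
\[
P(\mathcal B^c)\le C(R,R')\,(2/\varepsilon)^R\,e^{-b}.
\]
Fix $b$ so that this is at most $\delta/2$.

For an atom with profile $a$, support $A$ and variables $x$, put
\[
a_i'=a_i-1+\frac{\mathrm{sign}(x_i)}{3R}\qquad(i\in A).
\]
By \eqref{trunc} these numbers lie in $(0,R]$ and decrease along the order. So the sets
$\{a'>h\}$ are lower sets, and on $\mathcal B$
\[
\sum_ia_i'x_i=\int_0^R\sum_{i:\,a_i'>h}x_i\;dh\le R\big(b+\varepsilon|x|\big).
\]
That is, $\sum_i(a_i-1)x_i\le Rb-|x|/(6R)$. Using \eqref{count} and \eqref{mecke} again,
the expectation on $\mathcal B$ of the total weight of the atoms with $|x|>M$ is at most
\[
R'\,C(R,R')\,e^{Rb}\max_{1\le k\le R}\int_{\{x\in\R^k:\,|x|>M\}}e^{-|x|/(6R)}\,dx .
\]
This is less than $\delta^2/2$ for large $M$, and Markov's inequality completes the
proof.
\end{proof}

\end{document}
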